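# The Convergence Rate of the Cox-Ingersoll-Ross Gibbs Sampler: A Bound for Every Sample, Attained in Long Persistent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amengual and Puig-Codina (2026) propose a Gibbs sampler for the Cox-Ingersoll-Ross (CIR) process observed at equidistant times. We study its $L^2$ convergence rate under their proper, untruncated priors. Let $T$ be the number of transitions, $\underline\nu$ the weight of the prior on the Feller index, and $k=(1+\underline\nu)/2$. We first show that, for every positive sample, the essential spectral radius of the sampler is $\Gamma(T+k)^2/\{\Gamma(T)\Gamma(T+2k)\}$. The sampler therefore converges geometrically, but its spectral gap is at most $k^2/(T-1/2)$. Secondly, we show that this ratio is the exact convergence rate for all large $T$, almost surely, when the data come from an ergodic CIR process whose autocorrelation is close enough to one. In that regime the rate does not depend on the data, the true parameters or the other hyperparameters. The Feller condition is not required.

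**Keywords:** Cox-Ingersoll-Ross process, data augmentation, Gibbs sampling, spectral gap, essential spectrum, Bessel distribution.

**JEL classification:** C11, C15, C22.

## 1 Introduction

The square-root diffusion of Feller (1951), brought to finance by Cox et al. (1985), solves

$$dX_t=(a+bX_t)\,dt+\sigma\sqrt{X_t}\,dW_t .$$

It can be read as a branching population with immigration, whose strength is measured by the *Feller index* $\kappa=2a/\sigma^2$. Amengual and Puig-Codina (2026), henceforth AP, turn this reading into a Gibbs sampler. To each observation they attach the number of survivors from the previous period and, adapting an idea of Hamura et al. (2023), the share of the observation that is due to immigration. They prove Harris ergodicity, which carries no rate.

What do these shares do to the sampler when there is almost no immigration? Survivors alone can explain any positive sample, so the likelihood does not vanish at $\kappa=0$. Near that boundary the data say almost nothing about $\ln\kappa$, whereas the imputed shares determine it to within $T^{-1/2}$. The sampler then performs a slow random walk in $\ln\kappa$, whose law does not involve the data. We show that this walk always limits the convergence rate, and that in long persistent samples it determines the rate exactly.

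The related literature has three strands. The first obtains exact rates from an explicit diagonalization, for Gaussian targets, cf. Amit (1996) and Roberts and Sahu (1997), or for conjugate pairs with polynomial eigenfunctions, cf. Diaconis et al. (2008). The second proves geometric ergodicity through drift conditions, which give upper bounds on the rate. Drift functions with negative powers, and the ratios of gamma functions that they produce, appear in Pal and Khare (2014) and de la Cruz and Humeniy (2026). The third relates data augmentation to the fraction of missing information, cf. Liu et al. (1994) and Sahu and Roberts (1999). Kamatani (2014) and Ascolani and Zanella (2024) give rigorous large-sample results in this direction for well-initialized chains. The latter stress that their method does not control spectral gaps, which need not converge to those of the Gaussian limit. Johndrow et al. (2019) obtain vanishing gaps for increasingly imbalanced binary data.

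The sampler studied here has three blocks and a non-Gaussian target, and we know of no diagonalization for it. Nevertheless we obtain its rate in closed form. Its gap vanishes at a fixed, regular parameter value, where the Bernstein-von Mises theorem of AP holds.

Section 2 computes the essential spectral radius for every sample (Theorem 1) and isolates the role of the shares (Propositions 1 and 2). Section 3 gives the exact rate for long ergodic samples whose limiting likelihood has a single stationary point (Theorem 2), and verifies this condition for persistent CIR processes (Theorem 3). Section 4 revisits the application of AP and Section 5 concludes. Proofs are in Appendix A.

## 2 Finite-Sample Analysis

### 2.1 The Sampler

AP use the parameters $(\tau,\rho,n/2)$, where $\rho=e^{b\Delta}$, $\tau=\sigma^2(\rho-1)/(4b)$, $n/2=\kappa$ and $\Delta$ is the sampling interval. We write

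$$p=\frac1{2\tau},\qquad \theta=(p,\rho,\kappa)\in\Theta=(0,\infty)^3,\qquad q=p\rho,\qquad w=pq .$$

The transition density is

$$f(y\mid x,\theta)=p^\kappa y^{\kappa-1}e^{-py-qx}F_\kappa(wxy),\qquad F_\kappa(u)=\sum_{i\ge0}\frac{u^i}{i!\,\Gamma(\kappa+i)} .$$

The priors are those of Proposition 1 in AP. The parameters are independent, $p$ is gamma with shape $\underline\alpha$ and rate $2\underline\beta$, $\rho$ is gamma with shape $\underline a$ and scale $\underline b$, and $\kappa$ has density proportional to $\{\underline\lambda^{\kappa}/\Gamma(\kappa)\}^{\underline\nu}$. All six hyperparameters are fixed, positive and finite.

Given $x_0,\dots,x_T>0$, let $c_t=x_{t-1}x_t$, $S_0=\sum x_{t-1}$ and $S_1=\sum x_t$, with sums over $1\le t\le T$. Let $\bar\nu=T+\underline\nu$, and let $G(\beta)$ denote a fresh gamma variable with shape $\beta$ and unit scale. One sweep $\theta\to\theta'$ consists of the following steps.

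1. Independently over $t$, draw a count $h_t$ with $\mathbb P(h_t=i)\propto (wc_t)^i/\{i!\,\Gamma(\kappa+i)\}$. Then draw a share $s_t\sim\mathrm{Beta}(\kappa,h_t)$, with $s_t=1$ if $h_t=0$. Put $H=\sum h_t$.
2. Set $p'=G(\underline\alpha+T\kappa+2H)/(2\underline\beta+S_1+\rho S_0)$.
3. Set $\rho'=G(\underline a+H)/(1/\underline b+p'S_0)$. Draw $\kappa'$ from the density proportional to $\Gamma(\kappa')^{-\bar\nu}e^{-U\kappa'}$, where $U=-\underline\nu\ln\underline\lambda-\sum\ln(p'x_ts_t)$.

Let $\pi$ be the posterior, $P$ the Markov operator of a sweep on $L^2(\pi)$, and $\Pi$ the projection on constants. The *convergence rate* and the *essential spectral radius* are

$$\varrho=\lim_m\|P^m-\Pi\|^{1/m},\qquad \varrho_e=\lim_m\|P^m\|_e^{1/m},$$

where $\|\cdot\|_e$ is the distance to the compact operators. Outside the disc of radius $\varrho_e$, the spectrum consists of isolated eigenvalues of finite multiplicity, cf. Nussbaum (1970). We call $1-\varrho$ the spectral gap.

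### 2.2 A Bound for Every Sample

Define

$$k=\frac{1+\underline\nu}2,\qquad r_T=\frac{\Gamma(T+k)^2}{\Gamma(T)\,\Gamma(T+2k)} .$$

With $\psi$ the digamma function, $-\ln r_T=\int_0^k\!\int_0^k\psi'(T+u+v)\,du\,dv$. Hence $1-r_T\sim k^2/T$ and $1-r_T\le k^2/(T-1/2)$.

**Theorem 1** *Essential Spectral Radius*

*For every $T\ge1$ and all $x_0,\dots,x_T>0$,*

$$\varrho_e=r_T\le\varrho<1 .$$

*In particular, the sampler converges geometrically in $L^2(\pi)$, and*

$$\frac1{1-\varrho}\ \ge\ \frac{4T-2}{(1+\underline\nu)^2}. \tag{1}$$

The constant has a simple origin. When $\kappa$ is small, every count is positive with high probability and $\kappa U$ is nearly $G(T)$. Therefore

$$\kappa'\approx\kappa\,\frac{G(T+2k)}{G(T)},\qquad r_T=\mathbb E\left\{\left(\frac{G(T)}{G(T+2k)}\right)^{k}\right\}.$$

The expectation is the norm of this multiplicative random walk on $L^2(\kappa^{2k-1}d\kappa)$. It is an instance of the classical formula for homogeneous kernels, cf. Chapter IX of Hardy et al. (1952).

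### 2.3 The Role of the Shares

When only the Feller index is updated, there is also an upper bound that is free of the data.

**Proposition 1** *The Feller Index Block*

*Hold $(p,\rho)$ fixed and iterate the draws of the latent variables and of $\kappa$. For every positive sample, the rate of this chain lies in $[r_T,\ T/(T+\underline\nu)]$. If $\underline\nu=1$, it equals $T/(T+1)$.*

The essential spectrum away from zero is created entirely by the shares.

**Proposition 2** *Integrating out the Shares*

*Omit the shares and draw $\kappa'$ from its log-concave conditional density given the counts and $p'$, which is proportional to*

$$\{\underline\lambda^{\kappa}/\Gamma(\kappa)\}^{\underline\nu}\prod_t\frac{(p'x_t)^\kappa}{\Gamma(\kappa+h_t)} .$$

*For every positive sample, the resulting Markov operator is compact.*

## 3 Large-Sample Theory and the Exact Rate

Theorem 1 leaves room for eigenvalues of modulus between $r_T$ and $1$. We now exclude them for the full sampler. Let $(x,y)$ be a stationary pair of consecutive observations, with expectation $\mathsf E$, and define $L(\theta)=\mathsf E\ln f(y\mid x,\theta)$.

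**Assumption 1** *The data are positive, stationary and ergodic, or are an ergodic CIR process started at some $x_0>0$. Moreover $\mathsf Ex^2<\infty$, $\mathsf E|\ln x|<\infty$ and $0<\mathrm{Corr}(x,y)<1$.*

**Assumption 2** *$L$ has exactly one stationary point $\theta_0$ in $\Theta$, and $\mathbf K=-\nabla^2L(\theta_0)$ is positive definite.*

The model may be misspecified, and the parameter space is not restricted to a compact set.

**Theorem 2** *Exact Convergence Rate*

*Under Assumptions 1 and 2, almost surely $\varrho=r_T$ for all sufficiently large $T$.*

This is an equality at finite $T$, with no remainder. The main step of the proof is a drift inequality whose constant is exactly $r_T$. It holds because the boundary $\kappa=0$ is repelling for all data that satisfy Assumption 1, a fact that reduces to the positivity of $\partial_\nu I_\nu(z)$ at $\nu=-1$. Here $I_\nu$ is the modified Bessel function of the first kind.

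**Theorem 3** *Persistent CIR Processes*

*For every $\kappa_0>0$ there is $\rho_*(\kappa_0)<1$ such that Assumptions 1 and 2 hold for each CIR process with Feller index $\kappa_0$ and autocorrelation $\rho_0\in(\rho_*(\kappa_0),1)$. For such data, almost surely,*

$$\varrho=\frac{\Gamma\!\left(T+\frac{1+\underline\nu}2\right)^2}{\Gamma(T)\,\Gamma(T+1+\underline\nu)}\qquad\text{for all sufficiently large }T .$$

Equivalently, the conclusion holds for all $a>0$, $b<0$ and $\sigma>0$ once the fixed sampling interval is short enough. The proofs do not give explicit values for $\rho_*$ or for the required sample size.

## 4 Implications for the U.S. Treasury Application

AP analyze $T=1043$ weekly transitions of the 3-year Treasury yield. By (1), the relaxation time $1/(1-\varrho)$ exceeds 3,446 sweeps under their non-informative prior, which has $\underline\nu=0.1$. It exceeds 667 sweeps under their weakly informative prior, which has $\underline\nu=1.5$. Their simulated example, with $T=500$ and $\underline\nu=0.1$, has a relaxation time above 1,651. We do not claim that the bound is attained in these samples.

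AP attribute slow mixing to the feedback between $\tau$ and the counts. The mechanism found here is a different one, since by Proposition 1 it persists when $\tau$ is known. It concerns the worst case over functions and starting laws, so it should be most visible when the posterior gives weight to small $\kappa$. In the Treasury sample, the reported 2.5% posterior quantile of $\kappa$ is $0.382$.

## 5 Conclusion

The Gibbs sampler of AP converges geometrically for every positive sample, and its latent shares force a relaxation time of order at least $T$. For long samples from a sufficiently persistent ergodic CIR process, its rate is an explicit function of $T$ and one hyperparameter.

Two questions remain open. The first is whether Assumption 2 holds for every ergodic CIR process. The second is whether the sampler of Proposition 2 has a gap bounded away from zero as $T$ grows, which compactness alone does not imply.

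## A Proofs

The symbols $\mathbb E$ and $\mathbb P$ refer to the sampler, with the data fixed. Large and small positive constants are denoted by $C$ and $\delta$. We write $Y=O_*(d)$ if $\|Y\|_{L^j}=O(d)$ for every $j<\infty$, and define $o_*(d)$ likewise. Let $N=\kappa+p+q+\rho$.

For $\kappa\ge0$ and $u>0$, a *count with parameters* $(\kappa,u)$ has $\mathbb P(h=i)\propto u^i/\{i!\,\Gamma(\kappa+i)\}$. This is the Bessel law of Yuan and Kalbfleisch (2000), and $h\ge1$ when $\kappa=0$. Its mean is $\mu_\kappa(u)$. Let $\bar\mu_\kappa(u)$ be the nonnegative root of $z(z+\kappa)=u$.

**Lemma A.1** *Counts.*

(i) $\bar\mu_\kappa(u)<\mu_\kappa(u)\le\bar\mu_\kappa(u)+1\le\sqrt u+1$, and $\mathrm{Var}\,h<\mu_\kappa(u)$.

(ii) For 1-Lipschitz functions $g_t$, $\sum\{g_t(h_t)-\mathbb Eg_t(h_t)\}=O_*(\sqrt{1+\mathbb EH})$.

(iii) The map $v\mapsto\mu_0(v^2)$ is 1-Lipschitz.

**Proof of Lemma A.1.**

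$F_\kappa$ is entire of order $1/2$ and its zeros are real and nonpositive, cf. Chapter XV of Watson (1944). By Hadamard factorization, $h$ is a sum of independent Bernoulli variables. This gives the variance bound, and (i) follows from $\mathbb E\{h(h+\kappa-1)\}=u$. Bernstein's inequality gives (ii) for $H$. Symmetrization and the contraction principle extend it to general $g_t$.

For (iii), let $g(v)=\mu_0(v^2)\ge1$. Then $g'(0)=0$ and $vg'=2\,\mathrm{Var}\,h=2(v^2-g^2+g)$, so $vg''=4v-(4g-1)g'$. At a first point where $g'=1$ we would have $(g-\frac12)^2=(v-\frac14)^2+\frac3{16}$. This gives $g>v+\frac14$ and hence $g''<0$, which is impossible. □

**Lemma A.2** *The Draw of the Feller Index.*

(i) Let $T_1=\#\{t:h_t\ge1\}$. Given the counts,

$$-\sum_t\ln s_t=\frac{G(T_1)}\kappa+\Sigma,\qquad \Sigma=\sum_t\sum_{i=1}^{h_t-1}\frac{E_{ti}}{\kappa+i},$$

with independent standard exponentials $E_{ti}$.

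(ii) The mode $\kappa^*=\psi^{-1}(-U/\bar\nu)$ satisfies $0\le\kappa^*-e^{-U/\bar\nu}\le1$. Uniformly in $U$, $\kappa'/\kappa^*=1+O_*(T^{-1/2})$.

(iii) Fix $\varepsilon\in(0,1]$ and put

$$D=\max\left\{U+\bar\nu\psi(1+\varepsilon),\ \frac{4(T+2k)(1+\kappa^{-1/2})}\varepsilon\right\},\qquad \eta=e^{-(T+2k)(1+\kappa^{-1/2})}.$$

There is a coupling with $\kappa'\ge\tilde G/D$. Given all draws other than $\kappa'$, the law of $\tilde G$ is at most $1+2\eta$ times that of $G(T+2k)$.

**Proof of Lemma A.2.**

A $\mathrm{Beta}(\kappa,h)$ variable is a product of independent $\mathrm{Beta}(\kappa+i,1)$ variables, $0\le i<h$. This gives (i).

The first claim of (ii) follows from $z-1<e^{\psi(z)}<z$. Since $\psi'(z)>z^{-2}$, the ratio of the density of $\kappa'$ to that of $\kappa^*G(\bar\nu+1)/\bar\nu$ is log-concave and peaks at $\kappa^*$. Conditionally on either side of $\kappa^*$, the variable $\kappa'$ is therefore stochastically closer to $\kappa^*$ than this gamma variable. The gamma law gives each side a probability bounded away from zero, which proves (ii).

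For (iii), note that $\bar\nu+1=T+2k$. On $(0,\varepsilon]$, the ratio of the density of $\kappa'$ to that of $G(T+2k)/D$ is proportional to $e^{(D-U)z}\Gamma(1+z)^{-\bar\nu}$, which is nondecreasing. Hence $D\kappa'$ stochastically dominates $G(T+2k)$ conditioned to be at most $\varepsilon D$. The conditioning event fails with probability at most $2^{T+2k}e^{-\varepsilon D/2}\le\eta$. □

**Proof of Theorem 1.**

The transition density is a mixture of gamma densities with rate $p$, so $f(y\mid x,\theta)\le p+1/y$. It extends continuously and positively to $\kappa=0$. Thus $N$ has all posterior moments, and

$$\kappa^{1-2k}\pi(p,\rho,\kappa)\to\pi_0(p,\rho)>0\qquad(\kappa\to0), \tag{2}$$

both pointwise and in $L^1(dp\,d\rho)$.

Let $Z$ collect the latent variables. On functions of $\theta$ we have $P=Q_1Q_2Q_3$, where $Q_i$ is the orthogonal projection that performs the $i$th step under the augmented posterior. The adjoint $P^*$ is the sweep with its last two steps interchanged.

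*Step 1: removal of all tails except $\kappa\to0$.* Put $S_{01}=\sum\sqrt{c_t}$ and $Y=p(2\underline\beta+S_1+\rho S_0)$. Then $2\sqrt wS_{01}\le\gamma_0Y$, where $\gamma_0=S_{01}\{S_0(S_1+2\underline\beta)\}^{-1/2}<1$. Fix $\xi>1$ with $\xi^2\gamma_0<1$, and define

$$\begin{aligned}
E_1&=\{H\le\xi\sqrt wS_{01}+\Lambda\},\\
E_2&=\{1/\Lambda\le Y\le\xi(T\kappa+2H)+\Lambda\},\\
E_3&=\{1/\Lambda\le\rho(1/\underline b+pS_0)\le\Lambda(1+H),\ \ \kappa\le\Lambda(1+p)^{T/\bar\nu}\}.
\end{aligned}$$

Given $\epsilon>0$, we can choose $\Lambda$ so that the $i$th step lands in $E_i$ with probability at least $1-\epsilon$ from every state. This follows from gamma tail bounds, Lemma A.1(i), Lemma A.2(ii) and $s_t\le1$. By Cauchy-Schwarz, $\|Q_i1_{E_i^c}\|=\|1_{E_i^c}Q_i\|\le\sqrt\epsilon$. Up to an operator of norm at most $5\sqrt\epsilon$, we may therefore restrict $P$ to sweeps in which

$$(Z,p,\rho,\kappa)\in E_1\cap E_2,\qquad (Z,p',\rho,\kappa)\in E_2\cap E_3,\qquad (Z,p',\rho',\kappa')\in E_3 .$$

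The first condition gives $Y+H\le C(1+\kappa)$. The second then gives $p'\le C(1+\kappa)$ and $\kappa\le C(1+\kappa)^{T/\bar\nu}$, so $\kappa$ is bounded. The remaining inequalities place $\theta$ and $\theta'$ in a set $\mathcal K=[1/C,C]^2\times(0,C]$. Hence $\|P-1_{\mathcal K}P1_{\mathcal K}\|\le5\sqrt\epsilon$.

*Step 2: compact parts.* A gamma density with shape $\beta$ is at most $\sqrt\beta/z$ at $z$, whatever its scale. The log-density of $\kappa'$ has second derivative $-\bar\nu\psi'$, so this density is locally bounded, uniformly in $U$. For $\theta'$ in a compact set $\mathcal A\subset\Theta$, the transition densities of $P$ and $P^*$ are thus at most $C\,\mathbb E(1+\kappa+H)\le C(1+N)$. Since $\pi$ is bounded below on $\mathcal A$, the operators $P1_{\mathcal A}$ and $1_{\mathcal A}P$ are Hilbert-Schmidt.

*Step 3: upper bound.* On $\mathcal K$, Lemma A.2(i) gives $\kappa D\le G(T_1)+O_*(\sqrt\kappa)$. By Lemma A.2(iii), uniformly on $\mathcal K$ as $\kappa\to0$,

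$$\mathbb E(\kappa/\kappa')^k\le(1+2\eta)\frac{\Gamma(T+k)}{\Gamma(T+2k)}\,\mathbb E(\kappa D)^k\le r_T+o(1).$$

The same holds for $P^*$. Schur's test with the function $\kappa^{-k}$ shows that the compression of $P$ to $\mathcal K\cap\{\kappa<\delta\}$ has norm at most $r_T+o(1)$ as $\delta\to0$. With Steps 1 and 2, this gives $\|P\|_e\le r_T$.

*Step 4: lower bound.* Let $\kappa\to0$ with $(p,\rho)$ in a compact subset of $(0,\infty)^2$. Then $\mathbb P(T_1=T)\to1$, the pair $(p',\rho')$ is tight in $(0,\infty)^2$, and $\kappa U\Rightarrow G(T)$. Also $U\kappa'\Rightarrow G(T+2k)$ conditionally on $U\to\infty$. By induction, the $m$th iterate satisfies $\kappa/\kappa^{(m)}\Rightarrow A_m$, a product of $m$ independent copies of $G(T)/G(T+2k)$.

Let $g_u=\kappa^{-k}1\{u<-\ln\kappa<u+l\}$. By (2), $\|g_u\|^2\to l\int\pi_0$ and $g_u\to0$ weakly as $u\to\infty$. Fatou's lemma yields

$$\|P^m\|_e\ge\liminf_{u\to\infty}\frac{\langle g_u,P^mg_u\rangle}{\|g_u\|^2}\ge\mathbb E\left\{A_m^k\left(1-\frac{|\ln A_m|}l\right)^{+}\right\}.$$

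The right side tends to $r_T^m$ as $l\to\infty$. Hence $\varrho_e=r_T\le\varrho$.

Finally, if $\varrho=1$ there is a nonzero, mean-zero eigenfunction $g$ with $\|Q_1Q_2Q_3g\|=\|g\|$. This forces $Q_3g=Q_2g=g$. The conditional density of $\theta$ given $Z$ is positive on $\Theta$, so $g$ is constant, a contradiction. □

**Lemma A.3** *Derivatives of $\ln I_\nu$.*

Let $\kappa>0$, $\nu=\kappa-1$ and $z=2\sqrt u$. Let $J=h+h'$ be the sum of two independent counts with parameters $(\kappa,u)$. Filling removable singularities by continuity in $\nu$,

$$\partial_\nu^2\ln I_\nu(z)=-\mathbb E\psi'(\kappa+J),\qquad z\partial_z\partial_\nu\ln I_\nu(z)=\mathbb E\frac{\nu}{J+\nu},$$

$$z^2\partial_z^2\ln I_\nu(z)=\frac12-\mathbb E\frac{\nu^2-1/4}{J+\nu-1/2}.$$

The log-concavity in $\nu$ implied by the first identity is known, cf. Baricz (2010). The proof uses the classical product formula for Bessel functions.

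**Proof of Lemma A.3.**

We have $I_\nu(z)=u^{\nu/2}F_\kappa(u)$ and

$$F_{\kappa+\epsilon}(u)F_{\kappa-\epsilon}(u)=\sum_{J\ge0}\frac{u^J}{\Gamma(\kappa+J+\epsilon)\Gamma(\kappa+J-\epsilon)}\sum_{i=0}^J\binom{J+\nu-\epsilon}{i}\binom{J+\nu+\epsilon}{J-i}.$$

By Vandermonde's identity the inner sum does not depend on $\epsilon$. Differentiating twice at $\epsilon=0$ gives the first formula.

The inner weights are hypergeometric. For $J\ge1$, the mean of $2i-J$ under them is $-\epsilon J/(J+\nu)$, and its variance at $\epsilon=0$ is $J(J+2\nu)/(2J+2\nu-1)$. Hence

$$2\,\partial_\kappa\mu_\kappa=-\mathbb E\frac J{J+\nu},\qquad 2\,\mathrm{Var}\,h=\mathbb E\frac{J(J+2\nu)}{2J+2\nu-1}.$$

Insert these into $z\partial_z\ln I_\nu=\nu+2\mu_\kappa$ and $z^2\partial_z^2\ln I_\nu=4\,\mathrm{Var}\,h-2\mu_\kappa-\nu$. □

**Proof of Proposition 1.**

Step 4 of the proof of Theorem 1 gives the lower bound. Both conditional laws of the pair $(\kappa,U)$ are exponential families with interaction $e^{-\kappa U}$, so the chain is reversible and stochastically monotone. Integration by parts gives $\mathbb E\{\psi(\kappa')\mid U\}=-U/\bar\nu$, as in Diaconis and Ylvisaker (1979). Therefore

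$$\bar\nu\,P\psi(\kappa)=\underline\nu\ln\underline\lambda+T\psi(\kappa)+\sum_t\partial_\kappa\ln f(x_t\mid x_{t-1},\theta).$$

The last sum is decreasing in $\kappa$ by Lemma A.3. The monotone coupling thus contracts the distance $|\psi(\kappa)-\psi(\tilde\kappa)|$ in mean by the factor $T/\bar\nu$.

We conclude in the usual way, cf. Ollivier (2009). Since $2k>1$, $\psi$ is integrable. So $\langle g,P^mg\rangle=O((T/\bar\nu)^m)$ for bounded mean-zero $g$ that are Lipschitz in this distance. Such functions are dense among mean-zero functions, and the spectral theorem gives $\varrho\le T/\bar\nu$. For $\underline\nu=1$ both bounds equal $T/(T+1)$. □

**Proof of Proposition 2.**

The new density is the old one with all $s_t=1$, multiplied by the nonincreasing function $\prod\Gamma(\kappa)/\Gamma(\kappa+h_t)$. Step 1 of the proof of Theorem 1 therefore still applies. Add to $E_3$ the condition that $\kappa$ exceeds its conditional $\epsilon$-quantile. This quantile is bounded away from zero when $H$ is bounded and $p$ lies in a compact subset of $(0,\infty)$, so $\mathcal K$ becomes compact. Step 2 also applies, because the second derivative of the log-density is at least $-\bar\nu\psi'$. The operator is thus a norm limit of compact operators. □

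For the next three lemmas, let Assumptions 1 and 2 hold, and write $c=xy$ and $\bar x=\mathsf Ex=\mathsf Ey$. We fix a data sequence on which the uniform ergodic theorem holds for the dominated continuous families used below. Almost every sequence qualifies. Constants may depend on this sequence, but not on $T$, which is taken large.

On $\bar\Theta=[0,\infty)^2\times(0,\infty)$, define the continuous map $\mathcal M(\theta)=(p^+,\rho^+,\kappa^+)$ by

$$p^+=\frac{\kappa+2M}{\mathsf Ey+\rho\,\mathsf Ex},\qquad \rho^+=\frac M{p^+\mathsf Ex},\qquad \psi(\kappa^+)=\ln p^++\mathsf E\{\ln y+\psi(\kappa)-\mathbb E\psi(\kappa+h)\}.$$

Here $h$ is a count with parameters $(\kappa,wc)$, equal to zero if $w=0$, and $M=\mathsf E\mu_\kappa(wc)$. Let $\mathcal M_T$ be the same map with sample averages in place of $\mathsf E$.

**Lemma A.4** *The Limiting Map.*

(i) Uniformly on compact subsets of $\bar\Theta$, $\theta'=\mathcal M_T(\theta)+O_*(T^{-1/2})$ and $\mathcal M_T\to\mathcal M$.

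(ii) On $\{p>0\}$, $L\circ\mathcal M>L$ except at two fixed points. These are $\theta_0$ and a point $\theta^\dagger=(\kappa^\dagger/\bar x,0,\kappa^\dagger)$.

(iii) In the norm defined by $\mathbf K$, there is a closed ball $\mathcal C\subset\Theta$ around $\theta_0$ on which $\mathcal M$ and $\mathcal M_T$ have a common Lipschitz constant less than one.

**Proof of Lemma A.4.**

By Lemmas A.1(ii) and A.2(i), $H/T$ and $T^{-1}\sum\ln s_t$ differ from their means by $O_*(T^{-1/2})$. Gamma concentration, Lemma A.2(ii) and the ergodic theorem then give (i). Near $\theta_0$ the first derivatives of $\mathcal M_T$ also converge, since the summands involve covariances bounded by $C(1+\sqrt{c_t})$.

The map $\mathcal M$ is an expectation-conditional maximization step for $L$, cf. Meng and Rubin (1993). The complete-data log-likelihood is

$$\kappa\ln(pys)-\ln\Gamma(\kappa)+h\ln(p^2\rho)-py-p\rho x,$$

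and each coordinate maximizer is unique. So $L$ increases strictly away from fixed points. A fixed point with $\rho>0$ is a stationary point of $L$. One with $\rho=0$ solves $p=\kappa/\bar x$ and $\ln\kappa-\psi(\kappa)=\ln\bar x-\mathsf E\ln y>0$, which has exactly one solution. This proves (ii).

Let $\mathbf C\ge\mathbf K$ be the complete-data information at $\theta_0$, and $\mathbf C_L$ its lower triangular part, diagonal included. As in Meng (1994), linearizing the three updates gives the Jacobian $\mathbf J=\mathbf I-\mathbf C_L^{-1}\mathbf K$. The matrix

$$\mathbf K-\mathbf J^\top\mathbf K\mathbf J=\mathbf K\mathbf C_L^{-\top}\{\mathrm{diag}(\mathbf C)+\mathbf C-\mathbf K\}\mathbf C_L^{-1}\mathbf K$$

is positive definite, which gives (iii). □

**Lemma A.5** *Drift with the Exact Constant.*

There are functions $\phi=\phi_T\ge1$, comparable to $1+N$ uniformly in $T$, and constants $R_0,\delta>0$ with the following property. For large $T$, the functions $\Xi=1/\kappa+\phi$ and $V=\Xi^k$ satisfy

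$$PV\le(r_T-\delta/\Xi)\,V\qquad\text{on }\{\Xi\ge R_0\}.$$

As $T\to\infty$, $\Xi$ decreases locally uniformly to a continuous function $\Xi_\infty$ on $\bar\Theta$.

The correction on the boundary in Step 3 below is in the spirit of the average Lyapunov functions of Hofbauer (1981).

**Proof of Lemma A.5.**

*Step 1: a random affine bound.* Put $T_2=\max(T_1,T/2)$ and $g=T^{-1}\sum\mathbb P(h_t=0)$. Add an independent $G(T_2-T_1)$ to the variable $G(T_1)$ of Lemma A.2, and call the sum $G_2$. Then

$$\frac1{\kappa'}\le\frac A\kappa+B,\qquad A=\frac{G_2}{\tilde G},\qquad B=\frac{D-G_2/\kappa}{\tilde G}. \tag{3}$$

Here $A=\max(1-g,\frac12)+o_*(1)$ and $1/A=O_*(1)$. Since $\psi(t+k)-\psi(t)\ge k/(T+k)$ for $t\le T$,

$$\mathbb EA^k\le(1+2\eta)\,r_T\,\mathbb E\,e^{-k(T-T_2)/(T+k)} .$$

The fraction $1-T_1/T$ has mean $g$ and second moment at most $g^2+g/T$. So, when $T\to\infty$ and $g\to0$,

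$$\mathbb EA^k\le r_T-kg(1+o(1))+o(\min\{\kappa,1\}). \tag{4}$$

We also need the bounds

$$B^+=O_*(\ln(2+N)),\qquad (\rho'-\rho/2)^+=O_*(1)+o_*(\rho),\qquad N'=O_*(1+N). \tag{5}$$

For the first, Jensen's inequality gives $\Sigma/T=O_*(\ln(2+N))$, and

$$-\ln p'\le\ln(1+\rho)-\ln(\kappa+T_1/T)+O_*(1).$$

If $T_1\ge T/4$, the middle term is at most $\ln4$. Otherwise $T_2-T_1\ge T/4$, and we use $-\ln\kappa-z/\kappa\le-\ln z$ with $z=G(T_2-T_1)/T$. The second entry in the definition of $D$ exceeds $G_2/\kappa$ by at most $CT(1+T/G_2)$. This proves the bound on $B^+$.

For the second bound, use $\rho'\le\underline b\,G(\underline a+H)$ when $H$ is below a large constant. Otherwise use $\rho'\le(\rho+C)\,G(\underline a+H)/G(\underline\alpha+T\kappa+2H)$. The third bound then follows from Lemmas A.1 and A.2(ii).

*Step 2: large $N$.* Let $\mathrm{kl}(u,v)=u\ln(u/v)-u+v$. On $[0,\infty)^3$ define

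$$\mathcal I(\kappa,p,q)=\mathsf E\min_{h\ge0,\ 0\le s\le1}\{\mathrm{kl}(\kappa,pys)+\mathrm{kl}(h,py(1-s))+\mathrm{kl}(h,qx)\}. \tag{6}$$

The minimizers are $h=\bar\mu_\kappa(pqc)$ and $s=\kappa/(\kappa+h)$. The function $\mathcal I$ is homogeneous of degree one and lower semicontinuous. Taking $h=0$ shows that it is continuous on $\{p>0\}$, by dominated convergence, and at most $C(\kappa+p+q)$ when $\kappa\le\bar xp$. It vanishes only if $py=\kappa+qx$ almost surely, hence only at the origin. Thus $\mathcal I\ge\delta(\kappa+p+q)$.

With constants $\ell_0$ and $C_0$ chosen below, put

$$\mathcal W(\theta)=\min\{\mathcal I,\ C_0(\kappa+p+q)\}+\kappa\min\{(\underline\nu/\bar\nu)\ln^+\kappa,\ \ell_0\}+\rho .$$

We claim that every sequence with $T,N\to\infty$ has a subsequence along which, for some $\delta>0$,

$$\mathcal W(\theta')\le\mathcal W(\theta)-\delta N+o_*(N). \tag{7}$$

Pass to a subsequence on which $(\kappa,p,q)/N\to\mathbf u=(\hat\kappa,\hat p,\hat q)$, $\rho\to\hat\rho\in[0,\infty]$ and $(\underline\nu/\bar\nu)\ln N\to\ell\in[0,\infty]$. Let $\hat h,\hat s$ be the minimizers in (6) at $\mathbf u$, and let $\hat M=\mathsf E\hat h$.

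Lemma A.1 gives $H/(TN)\to\hat M$. If $\hat\kappa>0$, Lemmas A.1 and A.2(i) give $T^{-1}\sum\ln s_t\to\mathsf E\ln\hat s$. If $\hat\kappa=0<\hat p\hat q$, then $T^{-1}\sum s_t\to0$. With Lemma A.2(ii), it follows that $(\kappa',p',q')/N$ converges in probability to $\mathbf u'=(\hat\kappa',\hat p',\hat q')$, where

$$\hat p'=\frac{\hat\kappa+2\hat M}{\bar x(1+\hat\rho)},\qquad \hat q'=\frac{\hat M}{\bar x},\qquad \hat\kappa'=e^{-\ell}\kappa_1,\qquad \kappa_1=\hat p'\,e^{\mathsf E\ln(y\hat s)}, \tag{8}$$

and $\kappa_1=0$ if $\hat\kappa=0$.

We have $\hat\kappa+\hat h\ge\max(\hat\kappa,\sqrt{\hat p\hat q})\min(1,\sqrt c)$ and $\hat p'\le C\max(\hat\kappa,\sqrt{\hat p\hat q})$. So $\kappa_1\le C_2\hat\kappa$ for a fixed $C_2\ge1$, and we set $\ell_0=2+\ln C_2$. Since $\hat\kappa'\le\bar x\hat p'$, we can fix $C_0\ge\bar x$ so that

$$\mathcal I(\mathbf u')+\ell_0\hat\kappa'<C_0(\hat\kappa+\hat p+\hat q)\qquad\text{whenever }\mathbf u\ne0 .$$

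If $\mathbf u=0$, then $\mathbf u'=0$ and $\rho/N\to1$, so (7) follows from (5). Suppose that $\mathbf u\neq0$, and let $\ell'=\min(\ell,\ell_0)$. Either $\hat p'>0$ or $\mathbf u'=0$, so the first term of $\mathcal W$ is continuous at $\mathbf u'$. By (5) and lower semicontinuity at $\mathbf u$, it suffices to prove

$$\mathcal I(\mathbf u')+\ell'\hat\kappa'<\mathcal I(\mathbf u)+\ell'\hat\kappa . \tag{9}$$

If $\hat p=0<\hat\kappa$, the right side is infinite. If $\hat\kappa=\hat p\hat q=0$, the left side is zero.

In the remaining cases, freeze $(\hat h,\hat s)$ in (6), add $\ell'\kappa$, and regard the result as a function of $(p,\rho,\kappa)$. The updates (8) minimize it uniquely in $p$ and then in $\rho$. If $\hat\kappa=0$, the last coordinate does not move. If $\hat\kappa>0$, the part that depends on $\kappa$ is $\kappa\{\ln(\kappa/\kappa_1)-1+\ell'\}$. For $\ell\le\ell_0$, its unique minimizer is $\hat\kappa'$. For $\ell>\ell_0$, it is positive at $\hat\kappa$ and nonpositive at $\hat\kappa'$. Thus (9) holds unless $\mathbf u'=\mathbf u$. In that event, substitution of (8) into (6) gives $\mathcal I(\mathbf u)\le0$, which is impossible. This proves (7).

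*Step 3: the boundary $\kappa=0$.* On $(0,\infty)^2$ define

$$\mathcal M_0(p,\rho)=(p^+,\rho^+)=\left(\frac{2\,\mathsf E\mu_0(wc)}{\bar x(1+\rho)},\ \frac{1+\rho}2\right).$$

By Lemma A.1(iii), $p^+$ is Lipschitz in $p$ with constant $\gamma=\mathsf E\sqrt c/\bar x<1$. So there is a unique fixed point $(p_*,1)$. The function $\rho\mapsto p^+(p_*,\rho)$ is bounded and smooth, whence

$$|p^+-p_*|\le\gamma|p-p_*|+C_3|\rho-1| .$$

Consequently $\phi_0=|p-p_*|+4C_3|\rho-1|$ decreases strictly under $\mathcal M_0$ away from the fixed point.

With $h$ a count with parameters $(0,wc)$, let

$$d(p,\rho)=\mathsf E\left\{\mathbb E\psi(h)-\ln(p^+y)-\frac1{F_0(wc)}\right\}+\psi(1+\varepsilon)-\psi(1).$$

This function takes values in $[-\infty,\infty)$ and is upper semicontinuous. By Jensen's inequality it is at most $C+\ln(1+\rho)-\mathsf E\{1/F_0(wc)\}$.

Termwise differentiation gives, with $z=2\sqrt{wc}$,

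$$\partial_\nu\ln I_\nu(z)\big|_{\nu=-1}=\ln\frac z2-\mathbb E\psi(h)+\frac1{F_0(wc)} .$$

Differentiate $I_{-\nu}-I_\nu=\frac2\pi\sin(\nu\pi)K_\nu$ at $\nu=1$, and $I_{\nu-1}-I_{\nu+1}=2\nu I_\nu/z$ at $\nu=0$, where $K_\nu$ is the modified Bessel function of the second kind. Together these give

$$\partial_\nu I_\nu(z)\big|_{\nu=-1}=K_1(z)+I_0(z)/z>0 .$$

At the fixed point $\mathsf E\ln(p^+y)=\mathsf E\ln(z/2)$, by stationarity. We can therefore fix $\varepsilon$ so small that $d(p_*,1)<0$.

The map $\mathcal M_0$ obeys (8) with $\hat\kappa=0$, so (7) also holds for it. The function $d+\mathcal W\circ\mathcal M_0-\mathcal W$ is thus negative for large $N$, for small $w$, and at the fixed point. The set where it is nonnegative is compact and avoids the fixed point. For a large constant $C_1$, the function

$$\phi=1+\mathcal W+C_1\ln(1+\phi_0)$$

therefore satisfies

$$d+\phi\circ\mathcal M_0-\phi<0\qquad\text{on }(0,\infty)^2\times\{0\}. \tag{10}$$

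This $\phi$ has the stated growth and convergence properties.

*Step 4: conclusion.* It suffices to show that every sequence with $T,\Xi\to\infty$ has a subsequence along which $\limsup\Xi\,(PV/V-r_T)<0$. We may assume that $g$ converges and that either (7) holds or $\theta$ converges with $\kappa\to0$. By (3),

$$\Xi(\theta')\le A\,\Xi+R,\qquad R=B+\phi(\theta')-A\phi(\theta).$$

Suppose that $\lim g>0$. Then $A$ tends to a constant less than one. By (3), (5) and, if $N\to\infty$, (7), we get $\limsup PV/V<1$. This suffices because $r_T\to1$.

From now on $g\to0$, so $A=1+o_*(1)$. The expansions below are justified by the uniform integrability that follows from $A+1/A=O_*(1)$.

If $N\to\infty$, then $R\le-\delta N+o_*(N)$. Hence $PV/V\le\mathbb EA^k-\delta'N/\Xi$ for some $\delta'>0$. As $N/\Xi$ is at least a multiple of $\min(\kappa,1)$, (4) gives the claim.

If $\theta$ converges, then $\kappa\Xi\to1$ and $R^+=O_*(1)$. Truncating the summands shows that, at the limiting value of $w$,

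$$\liminf\frac g\kappa=\liminf\frac1T\sum_t\frac1{\Gamma(1+\kappa)F_\kappa(wc_t)}\ge\mathsf E\frac1{F_0(wc)} .$$

If this value is zero, the right side is infinite and (4) gives the claim. Otherwise $\theta'\to(\mathcal M_0(p,\rho),0)$ and $\mathbb P(T_2=T_1)\to1$. By Lemma A.2(i), $B$ converges in probability to $\mathsf E\{\mathbb E\psi(h)-\ln(p^+y)\}+\psi(1+\varepsilon)-\psi(1)$. Expanding $(A+R/\Xi)^k$ to first order and using (4),

$$\limsup\Xi\,(PV/V-r_T)\le k\,(d+\phi\circ\mathcal M_0-\phi),$$

which is negative by (10). □

**Lemma A.6** *Hitting the Ball.*

Let $m_{\mathcal C}\ge0$ be the first iteration at which the chain is in $\mathcal C$. For large $T$, the function $\Psi(\theta)=\mathbb E_\theta\, r_T^{-m_{\mathcal C}}$ satisfies $\Psi\le4V$.

**Proof of Lemma A.6.**

Letting $T\to\infty$ in Lemma A.5 shows that $\Xi_\infty\circ\mathcal M<\Xi_\infty$ where $\Xi_\infty>R_0$. For large $R_1$, the compact set $\mathcal B=\{\Xi_\infty\le R_1\}$ thus contains $\mathcal C$ and is mapped into $\{\Xi_\infty<R_1,\ p>0\}$. Let $\mathcal B_1$ be a compact neighborhood of $\mathcal M(\mathcal B)$ within the latter set.

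*Step 1: escape from $\theta^\dagger$.* Put $Q=qS_0$. By Lemma A.1(i),

$$\frac{\mathbb EH}Q\ge\frac p{S_0}\sum_t\frac{c_t}{\kappa+\sqrt{wc_t}} .$$

The right side converges locally uniformly, and its limit at $\theta^\dagger$ is $\mathsf E(xy)/\bar x^2>1$. Also $Q'=G(\underline a+H)\{1-O_*(1/T)\}$, uniformly given the counts. On a small neighborhood $\mathcal U$ of $\theta^\dagger$, the mean $e=\mathbb EQ'$ therefore satisfies

$$e\ge\underline a/2,\qquad e-Q\ge\delta e,\qquad \mathrm{Var}\,Q'\le Ce .$$

Use $\sqrt{1+z}\ge1+z/2-z^2/2$ and take $\Lambda=2C/\delta$. Then

$$\mathbb E\sqrt{Q'+\Lambda}-\sqrt{Q+\Lambda}\ge\frac{\delta e}{2\sqrt{e+\Lambda}}-\frac{Ce}{2(e+\Lambda)^{3/2}}\ge\frac{\delta e}{4\sqrt{e+\Lambda}},$$

which is bounded away from zero. On $\mathcal U$ we have $Q=O(T)$. By Lemma A.4(i), values of $Q'$ above a large multiple of $T$ contribute $o(1/T)$ to the expectation. Optional stopping shows that the exit time from $\mathcal U$, truncated at $T$, has mean $O(\sqrt T)$.

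*Step 2: from $\mathcal B$ to $\mathcal C$.* By Lemma A.4(ii), the gain $L\circ\mathcal M-L$ is at least some $g_1>0$ on $\mathcal B_1\setminus(\mathcal C\cup\mathcal U)$. Choose a neighborhood $\mathcal U'\subset\mathcal U$ of $\theta^\dagger$ on which $|L-L(\theta^\dagger)|<g_1/8$. The gain is at least some $g_2\in(0,g_1]$ on $\mathcal B_1\setminus(\mathcal C\cup\mathcal U')$.

Start in $\mathcal B$. By Lemma A.4(i), with probability tending to one the next $T$ states lie in $\mathcal B_1$ and each sweep satisfies $|L(\theta')-L(\mathcal M\theta)|<g_2/8$. On this event the chain reaches $\mathcal C\cup\mathcal U'$ in a bounded number of sweeps. If it reaches $\mathcal U'$ first, then $L>L(\theta^\dagger)-g_1/4$ from then until it hits $\mathcal C$. The first later sweep from outside $\mathcal C\cup\mathcal U$ raises $L$ above $L(\theta^\dagger)+g_1/2$. The chain then avoids $\mathcal U'$ and reaches $\mathcal C$ in a bounded number of sweeps. With Step 1, this gives $\sup_{\mathcal B}\mathbb P_\theta(m_{\mathcal C}>T^{3/4})\to0$.

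*Step 3: the exponential moment.* Let $\Psi_j(\theta)=\mathbb E_\theta\, r_T^{-\min(m_{\mathcal C},j)}$ and $\bar\Psi_j=\sup_{\mathcal B}\Psi_j<\infty$. By Lemma A.5, $r_T^{-m}V(\theta^{(m)})$ is a supermartingale until the chain enters $\mathcal B$. Hence $\Psi_j\le\bar\Psi_jV$ everywhere.

Start in $\mathcal B$ and stop upon entering $\mathcal C\cup\mathcal B^c$, or after $\lceil T^{3/4}\rceil$ sweeps, at a state $\tilde\theta$. By (3) and (5), $PV^2$ is bounded on $\mathcal B$. Lemma A.4(i) then gives $\sup_{\mathcal B}P(V1_{\mathcal B^c})=O(T^{-2})$. With Step 2, $\mathbb E\{V(\tilde\theta);\ \tilde\theta\notin\mathcal C\}\le1/4$ for large $T$. Since also $r_T^{-\lceil T^{3/4}\rceil}\le2$, the Markov property yields $\bar\Psi_j\le2(1+\bar\Psi_j/4)$. So $\bar\Psi_j\le4$, and we let $j\to\infty$. □

**Proof of Theorem 2.**

Suppose that $\varrho>r_T$ for infinitely many $T$. By Theorem 1, for each such $T$ there are $\lambda$ with $|\lambda|>r_T$ and a complex measure $\zeta$ with density in $L^2(\pi)$ such that

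$$\zeta P=\lambda\zeta,\qquad \zeta(\Theta)=0,\qquad |\zeta|(\Theta)=1 .$$

*Step 1: $\zeta$ concentrates on $\mathcal C$.* Choose $\beta\in(\frac12,1)$ with $r_T^\beta<|\lambda|$, and let $\Phi=\Psi^\beta-1\ge0$. By Lemma A.6 and (2), $\Phi\in L^2(\pi)$, so $|\zeta|(\Phi)<\infty$. Outside $\mathcal C$ we have $P\Psi=r_T\Psi$, and Jensen's inequality gives $P\Phi\le r_T^\beta\Phi-(1-r_T^\beta)$. On $\mathcal C$, Lemma A.4 gives $P\Phi\le4P(V1_{\mathcal C^c})=O(T^{-2})$. Since $|\lambda||\zeta|\le|\zeta|P$,

$$|\lambda|\,|\zeta|(\Phi)\le r_T^\beta\,|\zeta|(\Phi)-(1-r_T^\beta)\,|\zeta|(\mathcal C^c)+O(T^{-2}).$$

Hence $|\zeta|(\mathcal C^c)=O(1/T)$. Up to $O(1/T)$ in variation norm, $\zeta$ is therefore a measure on $\mathcal C$ with total mass zero.

*Step 2: coupling within $\mathcal C$.* Run independent chains from two points of $\mathcal C$ for $m=\lceil C\ln T\rceil$ sweeps. By Lemma A.4, both remain in $\mathcal C$ with probability tending to one. While they do, their mean distance contracts by a fixed factor, up to an error $O(T^{-1/2})$. With probability at least $1/2$, they end at points of $\mathcal C$ that are $O(T^{-1/2})$ apart.

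The laws of one sweep from two such points have bounded Kullback-Leibler divergence. Indeed, the latent variables form an exponential family with natural parameter $(\ln w,\kappa)$, whose statistic $(H,\sum\ln s_t)$ has covariance $O(T)$. Given the latent variables, the two gamma laws of $p'$ have shapes of order $T+H$ that differ by $O(\sqrt T)$, and log-scales that differ by $O(T^{-1/2})$. The third step does not depend on the starting point.

By the inequality $d_{TV}\le1-\frac12e^{-\mathrm{KL}}$ of Bretagnolle and Huber (1979), there is $\delta>0$, independent of $T$, such that

$$\sup_{\theta,\tilde\theta\in\mathcal C}d_{TV}\big(P^{m+1}(\theta,\cdot),\,P^{m+1}(\tilde\theta,\cdot)\big)\le1-\delta .$$

Thus $P^{m+1}$ contracts real measures of mass zero on $\mathcal C$ by the factor $1-\delta$. The same holds for complex measures, whose norm is $\frac14\int_0^{2\pi}\|\mathrm{Re}(e^{it}\zeta)\|\,dt$. Step 1 now gives $|\lambda|^{m+1}\le1-\delta+O(1/T)$. This contradicts $|\lambda|^{m+1}\ge r_T^{m+1}\to1$. □

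**Proof of Theorem 3.**

The stationary law is gamma and the autocorrelation is $\rho_0$, so Assumption 1 holds. The true parameter maximizes $L$ and is therefore stationary. It remains to prove uniqueness and nondegeneracy.

Rescale the data so that $\bar x=1$. The law of $x$ then depends only on $\kappa_0$, and $\sqrt c\Rightarrow x$ as $\rho_0\uparrow1$. Put $p=ve^t$, $q=ve^{-t}$ and $\nu=\kappa-1$. Then

$$L=\ln v+\kappa t-2v\cosh t+\mathsf E\ln I_\nu(2v\sqrt c).$$

This is strictly concave in $t$, with maximizer $\operatorname{arsinh}\beta$, where $\beta=\kappa/(2v)$. Let $\tilde L(\kappa,v)$ be the maximum. Every stationary point satisfies

$$\mathsf E\mu_\kappa(v^2c)=\bar\mu_\kappa(v^2),\qquad -\mathsf E\,\partial_\nu\ln I_\nu(2v\sqrt c)=\operatorname{arsinh}\beta . \tag{11}$$

In Steps 1 and 2 we consider stationary points along a sequence $\rho_0\uparrow1$, and pass to subsequences on which $\kappa$, $v$ and $\beta$ converge in $[0,\infty]$.

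*Step 1: $\kappa$ is bounded.* For $\kappa>2$, the identity used in Lemma A.1(i) gives $\mu_{\kappa-1}\le\bar\mu_{\kappa-2}$. By concavity in $\nu$,

$$-\partial_\nu\ln I_\nu(2\sqrt u)\ge\ln\frac{I_{\nu-1}(2\sqrt u)}{I_\nu(2\sqrt u)}=\ln\frac{\sqrt u}{\mu_{\kappa-1}(u)}\ge\operatorname{arsinh}\frac{\kappa-2}{2\sqrt u}.$$

So (11) implies $\mathsf E\operatorname{arsinh}\{\beta(1-2/\kappa)/\sqrt c\}\le\operatorname{arsinh}\beta$. Suppose that $\kappa\to\infty$. If $\beta$ has a finite positive limit, Fatou's lemma gives $\mathsf E\operatorname{arsinh}(\beta/x)\le\operatorname{arsinh}\beta$. If $\beta\to0$, it gives $\mathsf E(1/x)\le1$. If $\beta\to\infty$, the bound $\operatorname{arsinh}z\ge\ln2z$ gives $\mathsf E\ln x\ge0$. Each conclusion contradicts the strict form of Jensen's inequality.

*Step 2: $v\to\infty$.* If $v$ has a finite positive limit, (11) gives $\mathsf E\mu_\kappa(v^2x^2)\le\bar\mu_\kappa(v^2)$ in the limit. This is impossible, because $\mu_\kappa>\bar\mu_\kappa$ and $x\mapsto\bar\mu_\kappa(v^2x^2)$ is convex.

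Suppose that $v\to0$. By (11),

$$\mathsf E\,\frac{\sqrt{\beta^2+c}-\beta}{\sqrt{\beta^2+1}-\beta}\le1 .$$

Strict convexity excludes a finite positive limit of $\beta$, and $\mathsf Ex^2>1$ excludes $\beta\to\infty$. If $\beta\to0$, use $\mu_\kappa(u)\ge\mathbb P(h\ge1)\ge u/(\kappa+u)$. Then (11) gives $1\ge\mathsf E\{c/(2\beta+vc)\}\to\infty$, again a contradiction.

There is thus a constant $\kappa_+$ with the following property. For each $v_1$, all stationary points lie in $(0,\kappa_+]\times[v_1,\infty)$ once $\rho_0$ is close enough to one.

*Step 3: strict concavity on this set.* Let $J$ be as in Lemma A.3 with $u=v^2c$. Put $\omega=\sqrt{\kappa^2+4v^2}$ and $\iota=\mathsf E\,\mathbb E\psi'(\kappa+J)$. That lemma gives

$$-\partial_\kappa^2\tilde L=\iota-\frac1\omega,\qquad v\,\partial_v\partial_\kappa\tilde L=\mathsf E\,\mathbb E\frac\nu{J+\nu}-\frac\kappa\omega,$$

$$-v^2\partial_v^2\tilde L=\frac12+\mathsf E\,\mathbb E\frac{\nu^2-1/4}{J+\nu-1/2}-\frac{\kappa^2}{\omega^2}.$$

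As $v\to\infty$, $J\to\infty$ in probability. The convergence is uniform in $\kappa\le\kappa_+$ and in $\rho_0$, because $\sqrt c\ge\min(x,y)$. The last integrand is bounded in absolute value by $C/(1+J)$, so $-v^2\partial_v^2\tilde L\to1/2$.

Next, $\psi'(z)>1/z$, Jensen's inequality and Lemma A.1(i) give

$$\omega\iota\ge\mathsf E\frac{2v}{\kappa_++2+2v\sqrt c}.$$

The right side increases in $v$, and $\mathsf E(1/x)>1$. Hence $-\partial_\kappa^2\tilde L\ge\delta\iota$ for large $v$ and $\rho_0$ close to one.

For the mixed derivative, if $J\ne1$ we have $|\nu/(J+\nu)|\le C\{\psi'(\kappa+J)/(1+J)\}^{1/2}$. Given $c$, the event $J=1$ contributes at most

$$C\,\mathbb P(h=1)\,\frac{\mathbb P(h=0)}\kappa\le C\,\mathbb P(h=1)\,\{\mathbb E\psi'(\kappa+J)\}^{1/2},$$

since $\psi'(\kappa)>\kappa^{-2}$. By Cauchy-Schwarz and $1/\omega\le\iota$, we obtain $v\,\partial_v\partial_\kappa\tilde L=o(\sqrt\iota)$ uniformly as $v\to\infty$.

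For large $v_1$ and $\rho_0$ close to one, the Hessian of $\tilde L$ is therefore negative definite on the convex set $(0,\kappa_+]\times[v_1,\infty)$. The stationary point is unique. Since $\partial_t^2L<0$ and the Hessian of $\tilde L$ is the corresponding Schur complement, $\mathbf K$ is positive definite. Assumption 2 holds, and Theorem 2 completes the proof. □
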